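\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\Si}{\operatorname{Si}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A short proof of the convergence theorems\\ for the deconvolution function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaiser approximates a distribution function, given its convolution with a known noise measure, by a truncated Neumann series. He determines the limit in four setups, by separate arguments. In this article all four theorems are derived from one observation: in each setup, the Fourier integral for the bias converges uniformly in the truncation index. In the central setup, the target is arbitrary and the powers of $1-\Phi$ have uniformly bounded variation, where $\Phi$ is the characteristic function of the symmetrized noise. The verification then takes a single inequality. Kaiser's four results on densities follow by differentiation, under his assumptions. As by-products, we remove his integrability condition at the origin, and we show that the limit formula for distribution functions holds almost everywhere for every target and every noise.
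\end{abstract}

\section{Introduction}

Let $\chi$ and $\mu$ be probability measures on $\R$, called the target and the noise. Deconvolution asks for the distribution function (d.f.) $F_\chi$ when only $\chi\ast\mu$ and $\mu$ are known. The characteristic functions (c.fs.) satisfy $\Phi_{\chi\ast\mu}=\Phi_\chi\Phi_\mu$, so that the classical solution divides by $\Phi_\mu$. Kaiser \cite{Kaiser} replaces this division by a geometric series. He first passes to a \emph{symmetrization} $\nu=\mu\ast\eta$, where the probability measure $\eta$ is chosen such that $0\le\Phi_\nu\le1$ and $\Phi_\nu$ has the same zeros as $\Phi_\mu$. The reflection of $\mu$ is always a possible choice. His \emph{deconvolution function} $\D(\cdot,m)$ is the d.f. of the signed measure
\begin{align}\label{Neumann}
\chi\ast\nu\ast\sum_{\ell=0}^m(\delta_0-\nu)^{\ast\ell}=\chi-\chi\ast(\delta_0-\nu)^{\ast(m+1)} \hspace{1cm} (m\in\N_0).
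\end{align}
The left hand side involves only known quantities, and the identity holds by telescoping. Put
\begin{align*}
\overline Q(\xi):=\frac{Q(\xi)+Q(\xi-)}2,\qquad
g_\xi(t):=\frac{\Im\{e^{-i\xi t}\Phi_\chi(t)\}}{\pi t},\qquad
\cN:=\{t>0:\Phi_\mu(t)=0\}.
\end{align*}
The main result of \cite{Kaiser} is the limit formula
\begin{align}\label{Limit}
\lim_{m\to\infty}\overline\D(\xi,m)=\overline F_\chi(\xi)+\int_{\cN}g_\xi(t)\,dt,
\end{align}
which is established there in four setups. The integral vanishes if $\cN$ is a Lebesgue null set, and then the target is recovered. The central setup is that of Theorem 6.4 in \cite{Kaiser}. It admits every $\chi$ and every $\xi$, and it requires the powers of $1-\Phi_\nu$ to have uniformly bounded variation. Its proof passes to a weak limit of signed Stieltjes measures by the Helly--Bray theorem, and then evaluates the limit measure. The other three setups assume integrability of $(1-\Phi_\nu(t))/t$ at the origin. They concern an integrable tail of $\Phi_\chi(t)/t$ (Theorem 6.1), a compactly supported $\Phi_\nu$ (Theorem 6.2), and a $\Phi_\nu$ that is monotonic along arithmetic progressions (Theorem 6.6). The last of these also restricts $\chi$ and $\xi$, and its proof combines summation by parts with integration by parts. Each of the four theorems has a counterpart for densities.

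The iteration behind (\ref{Neumann}) goes back to van Cittert \cite{vanCittert} and, in symmetrized form, to Landweber \cite{Landweber}. L\'aszl\'o proved its convergence in the sense of tempered distributions, with the same defect caused by the zeros of $\Phi_\mu$ (see Theorem 8 and Remark 15 in \cite{Laszlo}). That mode of convergence gives no information at individual points. Further work of Kaiser treats the Neumann sum without transforms \cite{Kaiser2} and the asymptotics of the bias in examples \cite{Kaiser3}. We know of no other proof of the pointwise theorems of \cite{Kaiser}.

Our purpose is to give a shorter and more elementary proof of all these theorems. The bias is an improper integral whose integrand converges boundedly on compact subintervals. Hence only the two ends of the range of integration need attention, and there a crude estimate suffices. The tools are classical: the inversion formula of Gil-Pelaez \cite{GilPelaez}, which is also Kaiser's starting point, Abel's test for uniform convergence, and the translation argument from a standard proof of the Riemann--Lebesgue lemma (cf. Ch. II, \S4 in \cite{Zygmund}). For factors of uniformly bounded variation, the resulting interchange of limits is known in greater generality \cite{Talvila,MohantyTalvila}. We prove what we need of these tools, and we use no result from \cite{Kaiser}. After the preliminaries in \S\ref{SecPrel}, we reduce (\ref{Limit}) to a Cauchy condition in \S\ref{SecInt} and verify it in \S\ref{SecConv}. Two extensions follow in \S\ref{SecExt}, on which the earlier sections do not depend, and \S\ref{SecConcl} compares the two proofs.

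\section{Notation and preliminaries}\label{SecPrel}

For a finite signed or complex measure $\sigma$ on $\R$, we write $F_\sigma(\xi):=\sigma((-\infty,\xi])$, $\Phi_\sigma(t):=\int e^{itx}\sigma(dx)$ and $\norm{\sigma}:=|\sigma|(\R)$. The variation of a function $w$ on an interval $I$ is denoted by $|w|(I)$. We set
\begin{align*}
P_m(t):=(1-\Phi_\nu(t))^{m+1} \hspace{1cm} (t\in\R,~m\in\N_0).
\end{align*}
Then $0\le P_m\le P_0\le1$, and on $(0,\infty)$ the sequence $P_m$ decreases to the indicator $\ONE_\cN$. Since $\Phi_\nu(0)=1$, the set $\cN$ is bounded away from the origin.

Throughout, $0<S<T<\infty$. Integrals over $(0,\infty)$ are improper, i.e., limits of $\int_S^T$ as $S\downarrow0$ and $T\to\infty$ independently, and $\int_\cN g$ means $\int_0^\infty\ONE_\cN g$. The sine integral $\Si(x):=\int_0^xt^{-1}\sin t\,dt$ is continuous and satisfies $|\Si|\le\pi$ and $\Si(\pm\infty)=\pm\pi/2$.

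Finally, let $g$ and $w$ be continuous on $[S,T]$, with $w$ of bounded variation. In terms of $G(s):=\int_S^sg$, integration by parts gives $\int_S^Twg=w(T)G(T)-\int_S^TG\,dw$. This yields \emph{Abel's inequality}
\begin{align}\label{Abel}
\abs{\int_S^Tw(t)g(t)\,dt}\le\big\{|w(T)|+|w|([S,T])\big\}\max_{S\le s\le T}\abs{\int_S^sg(t)\,dt}.
\end{align}

\section{An integral representation for the bias}\label{SecInt}

We begin with the formula of Gil-Pelaez and its usual proof.

\begin{lemma}[inversion]\label{LemInv}
For every finite signed measure $\sigma$ and every $\xi\in\R$, the integral $\int_S^T(\pi t)^{-1}\Im\{e^{-i\xi t}\Phi_\sigma(t)\}\,dt$ has modulus at most $2\norm\sigma$. It tends to $\frac12\sigma(\R)-\overline F_\sigma(\xi)$, as $S\downarrow0$ and $T\to\infty$. In particular,
\begin{align}\label{Bias}
\overline F_\chi(\xi)=\frac12-\int_0^\infty g_\xi(t)\,dt,\qquad
\overline\D(\xi,m)-\overline F_\chi(\xi)=\int_0^\infty P_m(t)g_\xi(t)\,dt.
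\end{align}
\end{lemma}

\begin{proof}
By Fubini's theorem, the integral equals
\begin{align*}
\frac1\pi\int_\R\big\{\Si((x-\xi)T)-\Si((x-\xi)S)\big\}\,\sigma(dx).
\end{align*}
This gives the bound. By dominated convergence, the limit is $\frac12\int\sgn(x-\xi)\,\sigma(dx)=\frac12\sigma(\R)-\overline F_\sigma(\xi)$. For (\ref{Bias}), take first $\sigma=\chi$, and then the measure $\sigma=\chi\ast(\delta_0-\nu)^{\ast(m+1)}$ from (\ref{Neumann}), which has $\sigma(\R)=0$ and $\Phi_\sigma=P_m\Phi_\chi$.
\end{proof}

Thus (\ref{Limit}) merely states that $m\to\infty$ may be performed under the integral sign. For a continuous function $g$ on $(0,\infty)$, we say that $\int P_mg$ \emph{converges uniformly at the origin}, respectively \emph{at infinity}, if
\begin{align}\label{Cauchy}
\sup_{m\in\N_0}\abs{\int_S^TP_m(t)g(t)\,dt}\longrightarrow0
\end{align}
as $S,T\to0$, respectively as $S,T\to\infty$.

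\begin{lemma}[interchange of limits]\label{LemSwap}
If $\int P_mg$ converges uniformly at the origin and at infinity, then $\int_\cN g$ exists and
\begin{align*}
\lim_{m\to\infty}\int_0^\infty P_m(t)g(t)\,dt=\int_\cN g(t)\,dt.
\end{align*}
The limit is uniform over any family of functions $g$ that have a common continuous majorant and satisfy (\ref{Cauchy}) uniformly at both ends.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $S<T$ such that $|\int_IP_mg|\le\varepsilon$, for all $m$ and all compact intervals $I$ contained in $(0,S]$ or in $[T,\infty)$. By dominated convergence, also $|\int_I\ONE_\cN g|\le\varepsilon$. Hence all the improper integrals exist, and
\begin{align*}
\abs{\int_0^\infty P_mg-\int_\cN g}\le4\varepsilon+\int_S^T(P_m-\ONE_\cN)|g|.
\end{align*}
The last integral tends to zero by dominated convergence, also with a continuous majorant in place of $|g|$.
\end{proof}

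\section{Convergence of the deconvolution function}\label{SecConv}

We first treat the three setups in which (\ref{Limit}) holds at every point. They involve the following conditions on the noise.

\begin{assumption}[integrability at the origin]\label{AssOrigin}
$\int_0^1t^{-1}P_0(t)\,dt<\infty$.
\end{assumption}

\begin{assumption}[uniformly bounded variation]\label{AssVar}
$V:=\sup_m|P_m|([0,\infty))<\infty$.
\end{assumption}

These are Assumptions 5.1 and 6.3 in \cite{Kaiser}, except that the latter also prescribes the structure of $\cN$, which we do not need.

\begin{theorem}[convergence of $\D(\cdot,m)$ I]\label{ThmI}
Formula (\ref{Limit}) holds for every $\xi\in\R$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Assumption \ref{AssOrigin} holds and $\int_1^\infty t^{-1}|\Phi_\chi(t)|\,dt<\infty$.
\item Assumption \ref{AssOrigin} holds and $\Phi_\nu$ vanishes on $(T_\nu,\infty)$, for some $T_\nu>0$.
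\item Assumption \ref{AssVar} holds.
\end{enumerate}
In case \textup{(a)}, the convergence is uniform on $\R$.
\end{theorem}

\begin{proof}
By (\ref{Bias}) and Lemma \ref{LemSwap}, it suffices to verify (\ref{Cauchy}) for $g=g_\xi$ at both ends. In case (c), Abel's inequality gives
\begin{align*}
\sup_m\abs{\int_S^TP_mg_\xi}\le(1+V)\max_{S\le s\le T}\abs{\int_S^sg_\xi}.
\end{align*}
The right hand side tends to zero at both ends, because $\int_0^\infty g_\xi$ converges.

In cases (a) and (b), the majorant $P_0(t)/t$ of $|P_mg_\xi|$ settles the origin. At infinity, in case (b), we have $P_m=1$, and $\int_0^\infty g_\xi$ converges. In case (a), we use the majorant $|\Phi_\chi(t)|/t$. Neither majorant depends on $\xi$, which gives the uniformity.
\end{proof}

Cases (a), (b) and (c) contain Theorems 6.1, 6.2 and 6.4 in \cite{Kaiser}. To compare the statements, note that Kaiser writes $\int_Ag_\xi$ as the integral of $e^{-i\xi t}\Phi_\chi(t)/(2\pi it)$ over $A\cup(-A)$, and that he splits $\cN$ into pieces $A$. In case (c), the pieces are the components of $\cN$. In case (b), they are $\cN\cap(0,T_\nu]$ and $(T_\nu,\infty)$. Both of these contribute bounded functions of $\xi$, by $|g_\xi(t)|\le1/t$ and by Lemma \ref{LemInv}, respectively. In case (a), the uniformity shows that $\norm{\D(\cdot,m)-F_\chi}_\infty$ tends to the norm of $\xi\mapsto\int_\cN g_\xi$. This norm is at most $\int_\cN t^{-1}|\Phi_\chi(t)|\,dt$. It is therefore finite, and it is zero if $\Phi_\chi$ vanishes almost everywhere on $\cN$.

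\subsection{Test for pointwise convergence by translation}

The fourth setup is designed for oscillating c.fs., such as $\Phi_\nu(t)=t^{-2}\sin^2t$.

\begin{assumption}[monotonicity along progressions]\label{AssMon}
There exist $\rho,T_0>0$ such that the sequence $(\Phi_\nu(t+j\rho))_{j\in\N_0}$ is monotonic, for each $t\ge T_0$. The direction may depend on $t$.
\end{assumption}

\begin{assumption}[factorization of order $k\in\{0,1\}$]\label{AssFac}
There exist $T_0>0$, a finite complex measure $\kappa$ and a continuous complex function $a$ of bounded variation on $[T_0,\infty)$, with $a(\infty)=0$, such that $t^{-k}\Phi_\chi(t)=a(t)\Phi_\kappa(t)$ for $t\ge T_0$.
\end{assumption}

The first condition is Assumption 6.4 in \cite{Kaiser}. The second is his Assumption 6.5 for $k=1$ and his Assumption 6.2 for $k=0$, except that our $\kappa$ need not be discrete. We may take the same $T_0$ in both conditions. Define
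\begin{align*}
v(S):=|a|([S,\infty)),\qquad d_0(\xi):=\dist(\xi,\supp\kappa),\qquad d_\rho(\xi):=\dist\big(\xi,\supp\kappa+\tfrac{2\pi}\rho\Z\big).
\end{align*}
Then $v(S)\to0$ as $S\to\infty$. Since $a(\infty)=0$, we also have $|a(t)|+|a|([S,t])\le v(S)$, for $t\ge S\ge T_0$. For discrete $\kappa$, the conditions $d_0(\xi)>0$ and $d_\rho(\xi)>0$ are exactly Kaiser's restrictions on $\xi$.

\begin{lemma}[translation estimate]\label{LemShift}
Under Assumptions \ref{AssMon} and \ref{AssFac}, if $d_\rho(\xi)>0$, then
\begin{align*}
\abs{\int_S^TP_m(t)e^{-i\xi t}\frac{\Phi_\chi(t)}{t^k}\,dt}\le\frac{5\norm\kappa v(S)}{d_\rho(\xi)} \hspace{1cm} (T>S\ge T_0,~m\in\N_0).
\end{align*}
The same holds with $1$ in place of $P_m$.
\end{lemma}

\begin{proof}
Put $u:=a\ONE_{[S,T]}$ and $h:=P_mu$. Then $|u(t)|\le v(S)$, the variation of $u$ on $\R$ is at most $2v(S)$, and
\begin{align*}
|h(t+\rho)-h(t)|\le|u(t+\rho)-u(t)|+|u(t)|\,|P_m(t+\rho)-P_m(t)|.
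\end{align*}
Sum this over a progression $t\in s+\rho\Z$. The first term contributes at most $2v(S)$. The second contributes at most $v(S)$, because the differences of $P_m$ telescope for $t\ge S$. Integrating over $0\le s<\rho$, we obtain for every $\lambda\in\R$
\begin{align*}
|e^{-i\lambda\rho}-1|\abs{\int_\R h(t)e^{i\lambda t}dt}=\abs{\int_\R\{h(t+\rho)-h(t)\}e^{i\lambda t}dt}\le3\rho\,v(S).
\end{align*}
For $\lambda=x-\xi$ with $x\in\supp\kappa$, the first factor is $2|\sin(\lambda\rho/2)|\ge2\rho\,d_\rho(\xi)/\pi$. Integration with respect to $\kappa(dx)$ gives the assertion, as $3\pi/2<5$. The argument also applies with $1$ in place of $P_m$.
\end{proof}

\begin{theorem}[convergence of $\D(\cdot,m)$ II]\label{ThmII}
Under Assumptions \ref{AssOrigin}, \ref{AssMon} and \ref{AssFac} with $k=1$, formula (\ref{Limit}) holds for every $\xi$ with $d_\rho(\xi)>0$.
\end{theorem}

This contains Theorem 6.6 in \cite{Kaiser}, where $\cN$ is in addition assumed to be a null set.

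\begin{proof}
Condition (\ref{Cauchy}) holds for $g_\xi$ at the origin, by the majorant $P_0(t)/t$, and at infinity, by Lemma \ref{LemShift}. Apply Lemma \ref{LemSwap} to (\ref{Bias}).
\end{proof}

\subsection{Densities by differentiation}

The results for densities are obtained by differentiating (\ref{Bias}). The relevant integrand is
\begin{align*}
\gamma_\xi(t):=-\frac{\partial}{\partial\xi}g_\xi(t)=\frac1\pi\Re\{e^{-i\xi t}\Phi_\chi(t)\}.
\end{align*}

\begin{theorem}[convergence of the derivative]\label{ThmDens}
Consider one of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Phi_\chi\in L^1(\R)$, and $U:=\R$.
\item $\Phi_\nu$ has compact support, Assumption \ref{AssFac} holds with $k=0$, and $U:=\{d_0>0\}$.
\item Assumptions \ref{AssVar} and \ref{AssFac} hold with $k=0$, and $U:=\{d_0>0\}$.
\item Assumptions \ref{AssMon} and \ref{AssFac} hold with $k=0$, and $U:=\{d_\rho>0\}$.
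\end{enumerate}
Then $F_\chi$ and $\D(\cdot,m)$ are continuously differentiable on the open set $U$, and
\begin{align*}
\lim_{m\to\infty}\D'(\xi,m)=F_\chi'(\xi)-\int_\cN\gamma_\xi(t)\,dt \hspace{1cm} (\xi\in U).
\end{align*}
The convergence is locally uniform on $U$, and in case \textup{(a)} it is uniform on $\R$.
\end{theorem}

\begin{proof}
We claim that $\int_0^\infty\gamma_\xi$ and $\int_0^\infty P_m\gamma_\xi$ converge uniformly in $m$ and locally uniformly in $\xi\in U$. At the origin this is clear, since $|\gamma_\xi|\le1$. At infinity, case (a) follows from the majorant $|\Phi_\chi|$, even uniformly on $\R$, and case (d) follows from Lemma \ref{LemShift}. In cases (b) and (c), Abel's inequality with $w=a$ gives $|\int_S^Ta(t)e^{i\lambda t}dt|\le2v(S)/|\lambda|$. Hence
\begin{align*}
\abs{\int_S^T\gamma_\xi(t)\,dt}\le\frac{\norm\kappa v(S)}{d_0(\xi)} \hspace{1cm} (T>S\ge T_0).
\end{align*}
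Inserting $P_m$ changes nothing for large $S$ in case (b). In case (c), it costs a factor $1+V$, by (\ref{Abel}). This proves the claim.

Consequently, both identities in (\ref{Bias}) may be differentiated under the integral sign on $U$, and the derivatives are continuous. In particular, there are no jumps on $U$, so that the bars can be dropped. We arrive at $\D'(\xi,m)-F_\chi'(\xi)=-\int_0^\infty P_m\gamma_\xi$, and Lemma \ref{LemSwap} applies.
\end{proof}

Cases (a) to (d) contain Corollary 6.1 and Theorems 6.3, 6.5 and 6.7 in \cite{Kaiser}. Indeed, the one-sided limits $f_\chi(\xi\pm)$ of the target density that occur there must equal $F_\chi'(\xi)$, and the explicit remainder in his Lemma B.2 is $\int_\tau^\infty\gamma_\xi$, integrated by parts. His deconvolution density $\mathfrak d(\cdot,m)$ is a density of $\D(\cdot,m)$ that is treated as continuous (see the proof of his Lemma 5.3), in which case it equals $\D'(\cdot,m)$. For completeness, we verify this continuity on $U$ in Appendix \ref{AppCont}.

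\section{Extensions to arbitrary noise}\label{SecExt}

Kaiser leaves open whether Assumption \ref{AssOrigin} can fail. It can. By Tonelli's theorem,
\begin{align*}
\int_0^1\frac{P_0(t)}t\,dt=\int_\R\int_0^{|x|}\frac{1-\cos s}s\,ds\,\nu(dx),
\end{align*}
and the inner integral is $\log|x|+\mathcal O(1)$ as $|x|\to\infty$. The assumption thus means that $\int\log(1+|x|)\,\nu(dx)<\infty$, and by Fubini's theorem this forces the same for $\mu$. However, it can be removed by the localization argument familiar from Wiener's lemma (cf. \S2.6 in \cite{Rudin}).

\begin{theorem}[no condition at the origin]\label{ThmOrigin}
For all $\chi$ and $\mu$ and every symmetrization $\nu$, the integral $\int P_mg_\xi$ converges uniformly at the origin, also with respect to $\xi\in\R$. Hence Theorems \ref{ThmI} and \ref{ThmII} hold without Assumption \ref{AssOrigin}.
\end{theorem}

\begin{proof}
Fix a real Schwartz function $q$ with $\int e^{itx}q(x)\,dx=1$ for $|t|\le1$. Let $\sigma_\varepsilon$ be the convolution of $\delta_0-\nu$ with the measure $\varepsilon q(\varepsilon x)\,dx$. Then $\Phi_{\sigma_\varepsilon}=1-\Phi_\nu$ on $[-\varepsilon,\varepsilon]$. By continuity of translation in $L^1(\R)$ and dominated convergence,
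\begin{align*}
\norm{\sigma_\varepsilon}\le\int_\R\norm{q-q(\cdot-\varepsilon y)}_1\,\nu(dy)\longrightarrow0 \hspace{1cm} (\varepsilon\downarrow0).
\end{align*}
For $S<T\le\varepsilon$, the bound in Lemma \ref{LemInv}, applied to $\chi\ast\sigma_\varepsilon^{\ast(m+1)}$, gives $|\int_S^TP_mg_\xi|\le2\norm{\sigma_\varepsilon}^{m+1}$. For small $\varepsilon$ this is at most $2\norm{\sigma_\varepsilon}$, which proves the first assertion. Assumption \ref{AssOrigin} was used for no other purpose.
\end{proof}

If a null set of points $\xi$ is discarded, no condition at infinity is needed either. Here we exploit the monotonicity of $P_m$ in $m$, by the bracketing device from the proof of the Glivenko--Cantelli theorem.

\begin{theorem}[convergence almost everywhere]\label{ThmAE}
For all $\chi$ and $\mu$ and every symmetrization $\nu$, formula (\ref{Limit}) holds for Lebesgue almost every $\xi$. In particular, if $\Phi_\mu\neq0$ almost everywhere, then $\D(\cdot,m)\to F_\chi$ almost everywhere.
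\end{theorem}

\begin{proof}
By Theorem \ref{ThmOrigin} and Lemma \ref{LemSwap}, it suffices to prove (\ref{Cauchy}) at infinity, for almost every $\xi$. For $n\in\N$, put
\begin{align*}
I_n:=[e^{\sqrt n},e^{\sqrt{n+1}}],\qquad J_{n,m}(\xi):=\int_{I_n}P_m(t)g_\xi(t)\,dt,\qquad c_{n,m}:=\int_{I_n}\frac{P_m(t)}t\,dt\in[0,1).
\end{align*}
Divide $[0,1)$ into $n^2$ equal intervals. For each interval that contains some $c_{n,m}$, select one such index $m$, and let $M_n$ be the set of selected indices. Since $P_m-P_{m'}$ has constant sign and $|g_\xi(t)|\le1/t$, we have $|J_{n,m}-J_{n,m'}|\le|c_{n,m}-c_{n,m'}|$. Therefore
\begin{align*}
\sum_{n=1}^\infty\sup_m|J_{n,m}(\xi)|\le\sum_{n=1}^\infty\frac1{n^2}+\sum_{n=1}^\infty\sum_{m\in M_n}|J_{n,m}(\xi)|.
\end{align*}
Plancherel's theorem gives $\norm{J_{n,m}}_2^2\le\int_{I_n}t^{-2}dt\le e^{-\sqrt n}$. The double sum thus has $L^2$-norm at most $\sum_nn^2e^{-\sqrt n/2}<\infty$, so that the series on the left converges for almost every $\xi$.

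Fix such a $\xi$. An interval $[S,T]$ with $S\ge e$ consists of complete intervals $I_n$ and at most two incomplete ones. The former contribute at most a tail of the series. Each of the latter contributes at most $\int_{I_n}dt/t=\sqrt{n+1}-\sqrt n$. Both bounds are independent of $m$ and vanish as $S\to\infty$.
\end{proof}

\section{Conclusion}\label{SecConcl}

All eight convergence statements in \S6 of \cite{Kaiser} follow from the uniform convergence of the bias integral or of its derivative. For d.fs., in the absolutely convergent and compactly supported cases, our argument is essentially Kaiser's. The savings lie in the remaining cases. In the central theorem, Abel's inequality is used only to bound the two ends of the integral. No limit measure has to be found, so that the Helly--Bray theorem, Kaiser's Lemma 6.1 and the case distinctions on the zero set all drop out. In the oscillating case, one translation replaces the summation by parts and the Dirichlet kernel of his Lemma 6.2, as well as the subsequent integration by parts. For densities, differentiation replaces the smoothing kernel, the additional limit in its bandwidth and his Lemma B.2. It remains to describe the exceptional null set in Theorem \ref{ThmAE} for general noise.

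\appendix

\section{Continuity of the deconvolution density}\label{AppCont}

In his results on densities, Kaiser assumes that $\chi\ast\nu$ has a continuous density $f$, and he defines
\begin{align*}
\mathfrak d(\xi,m):=\int_\R f(\xi-x)\,\sigma(dx),\qquad\sigma:=\sum_{\ell=0}^m(\delta_0-\nu)^{\ast\ell}.
\end{align*}
By Fubini's theorem, this is a density of $\D(\cdot,m)$. Its continuity, which is taken for granted in \cite{Kaiser}, is immediate if $f$ is bounded. The next lemma also covers unbounded $f$.

\begin{lemma}
In the situation of Theorem \ref{ThmDens}, suppose that $\chi\ast\nu$ has a continuous density $f$. Then $\mathfrak d(\cdot,m)$ is continuous on $U$, and hence equals $\D'(\cdot,m)$ there.
\end{lemma}

\begin{proof}
Recall that a finite measure with integrable transform $\Phi$ has a density bounded by $\norm{\Phi}_1$. In cases (a) and (b), $\Phi_\chi\Phi_\nu$ is integrable, so that $f$ is bounded.

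In the other cases, we use that $(e^{irx}-1)\sigma(dx)$ has the transform $\Phi_\sigma(\cdot+r)-\Phi_\sigma$, and that $\Phi_\sigma$ is a polynomial in the even function $\Phi_\nu$. In case (c), $\Phi_\sigma$ has finite variation $C$ on $\R$, so that this transform has $L^1$-norm at most $Cr$, for all $r>0$. Dividing by $r$ and letting $r\downarrow0$, we get $|x|\,|\sigma|(dx)\le C\,dx$ from Fatou's lemma. In case (d), the transform is integrable for $r=\rho$, because the differences of $\Phi_\nu$ telescope. Put $\Lambda:=\{0\}$ in case (c) and $\Lambda:=\frac{2\pi}\rho\Z$ in case (d). For each $\varepsilon>0$, it follows that $\sigma$ has a bounded density outside $E:=\{x:\dist(x,\Lambda)<\varepsilon\}$. The integral over $\R\setminus E$ is then a convolution of an integrable with a bounded function, and hence continuous.

Fix $\xi_0\in U$. The integral over $E$ is continuous at $\xi_0$ by dominated convergence, provided that $f(\xi-x)$ is bounded for $|\xi-\xi_0|<\varepsilon$ and $x\in E$. In case (c), this holds by continuity of $f$. In case (d), choose $3\varepsilon\le d_\rho(\xi_0)$, so that $d_\rho(\xi-x)\ge\varepsilon$. On $\{d_\rho\ge\varepsilon\}$, we have $f(y)=\D'(y,0)=\int_0^\infty(1-P_0)\gamma_y$, which is bounded by Lemma \ref{LemShift}.
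\end{proof}

\begin{thebibliography}{11}

\bibitem{Kaiser} H. Kaiser, Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742 (2025).

\bibitem{vanCittert} P. H. van Cittert, Zum Einflu{\ss} der Spaltbreite auf die Intensit\"atsverteilung in Spektrallinien. II. \emph{Z. Physik} \textbf{69}, 298--308 (1931).

\bibitem{Landweber} L. Landweber, An iteration formula for Fredholm integral equations of the first kind. \emph{Amer. J. Math.} \textbf{73}, 615--624 (1951).

\bibitem{Laszlo} A. L\'aszl\'o, A robust iterative unfolding method for signal processing. arXiv:math-ph/0601017 (2006).

\bibitem{Kaiser2} H. Kaiser, Deconvolution of distribution functions without integral transforms. arXiv:2510.25916 (2025).

\bibitem{Kaiser3} H. Kaiser, Generalizing Laplace's method by means of Mellin transforms. arXiv:2606.23430 (2026).

\bibitem{GilPelaez} J. Gil-Pelaez, Note on the inversion theorem. \emph{Biometrika} \textbf{38}, 481--482 (1951).

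\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 2nd edn. Cambridge University Press (1959).

\bibitem{Talvila} E. Talvila, Limits and Henstock integrals of products. \emph{Real Anal. Exchange} \textbf{25}, 907--918 (1999/2000).

\bibitem{MohantyTalvila} P. Mohanty and E. Talvila, A product convergence theorem for Henstock--Kurzweil integrals. \emph{Real Anal. Exchange} \textbf{29}, 199--204 (2003/2004).

\bibitem{Rudin} W. Rudin, \emph{Fourier Analysis on Groups}. Interscience, New York (1962).

\end{thebibliography}

\end{document}
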